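# Extreme Systemic Risk Forecasts from Unidentified Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate volatility models specify a conditional covariance matrix, but the marginal expected shortfall (MES) depends on a square root of that matrix. The root may change over time and need not be identified. We show that inference on extreme one-step MES forecasts is possible all the same. We consider stationary, β-mixing systems of fixed dimension. Their i.i.d. innovations are regularly varying, with a common tail index above two and second-order exponent $\rho$. The volatility matrix, root included, is only assumed to lie in a known class with entropy exponent $\kappa$. Let $1/\xi=2+\max\{\kappa,1/\rho\}$. If the number of tail observations grows as a power of $n$ with exponent below $2\xi$, our forecasts have the same normal limit as those of an oracle who observes the volatility matrices. The limit holds uniformly and requires neither an identification condition nor a parameter estimator. For Hölder classes of roots and polynomially small risk levels $p\le1/n$, the minimax relative error is $n^{-\xi+o(1)}$. Hence an unknown root leaves the rate exponent unchanged if and only if $\kappa\rho\le1$. The construction is asymptotic and is not designed for computational efficiency.

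## 1 Motivation

The MES of Acharya et al. (2017) is the expected loss of a bank given that the financial system is in distress. Forecasts of it are usually derived from a model $Y_t=\Sigma_t\varepsilon_t$ for the vector of losses, often the DCC–GARCH model of Engle (2002). Since distress is rare, these forecasts are imprecise, and their estimation risk has to be quantified.

Hoga (2023) does so for diagonal $\Sigma_t$. He applies the extreme value estimator of Cai et al. (2015) to model residuals and proves that the resulting forecasts are asymptotically normal. His Remark 1 names three obstacles to treating models such as DCC–GARCH. The argument needs an estimation theory for the parameters. It needs tail-dependent innovations. Most fundamentally, such models only describe $\Sigma_t\Sigma_t'$, and different square roots of this matrix give different values of the MES. In fact, $\Sigma_t$ can be multiplied by any time-varying orthogonal matrix (Dimitriadis and Hoga, 2022, Appendix K).

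The existing theory known to us assumes this last problem away. Francq and Zakoïan (2018) study portfolio Value-at-Risk at a fixed level, with $\Sigma_t$ specified parametrically. Hafner et al. (2022) identify a constant rotation from independent non-Gaussian shocks. The general theory of residual-based extremes in Girard et al. (2021) starts from uniformly consistent residuals. Padoan et al. (2023) treat the unconditional MES, where no root appears.

With an unknown root, consistent residuals cannot be had in general. Under spherical innovations all roots generate the same data. Under nearly spherical innovations the root is only weakly identified. It may also leave no trace in the center of the distribution and still matter in the tail.

This paper determines the estimation risk in that situation. We assume only that $\Sigma_t$ belongs to a class that can be approximated to accuracy $e$ by roughly $\exp(e^{-\kappa})$ candidates. Parametric models have $\kappa=0$, whether or not they are identified. If the root is an unknown function of $m$ state variables with smoothness $s$, then $\kappa=m/s$. For stationary mixing systems with i.i.d. heavy-tailed innovations (Assumptions 1–3), we obtain two results.

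First, we construct MES forecasts with the same limit law as if all $\Sigma_t$ were observed, provided the number of tail observations is suitably restricted (Theorem 1). The forecasts add up to the forecast of the system's expected shortfall (ES), and the innovations may have independent components. Under a non-degeneracy condition we get feasible confidence intervals. They remain valid under weak extrapolation, a case that Hoga (2023) leaves open.

Second, we find the optimal rate exponent (Theorem 2). Learning the volatility class limits the rate to $n^{-1/(2+\kappa)}$, and learning the tail limits it to $n^{-1/(2+1/\rho)}$. Since the root may only be visible in the tail, one might expect the two difficulties to add up, giving $n^{-1/(2+\kappa+1/\rho)}$. This is indeed a lower bound when only the limiting tail of the innovations is constant over time. With i.i.d. innovations, however, the sum is replaced by a maximum. The optimal rate is then
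$$n^{-1/(2+\max\{\kappa,\,1/\rho\})+o(1)}.$$

Our method does not try to recover the root. It passes through an increasing sequence of thresholds and, at each one, learns only how the conditional tail differs from that at the previous threshold. As the data become scarcer, this difference becomes smaller, so a cruder approximation of the root suffices.

Several tools are borrowed. Telescoping over levels is the principle of multilevel Monte Carlo (Giles, 2008). Candidates are compared by antisymmetric pairwise tests, following Le Cam (1973), Birgé (1983) and Baraud (2024). Their weights are updated multiplicatively as in Cesa-Bianchi et al. (2007), and averaged over sample sizes as in Yang and Barron (1999). The smallest-ball device is due to Nemirovski and Yudin (1983). The estimator in our final step is that of Padoan et al. (2023).

Section 2 sets out the model and the forecasts. Section 3 gives the limit theory, Section 4 the optimal rates, and Section 5 concludes. The proofs are in the Appendix.

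## 2 Preliminaries

We write $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm. For $a=0,1,2$, the symbol $x^{\otimes a}$ stands for $1$, $x$ and $xx'$. For a function $f$ from the unit sphere of $\mathbb R^D$ to $\mathbb R^D$ and an orthogonal matrix $O$, put
$$\|f\|=\sup_{|u|=1}|f(u)|,\qquad (O\star f)(u)=Of(O'u).$$
The operation $\star$ is a linear group action that preserves $\|\cdot\|$. On positive definite matrices we use the metric
$$\operatorname{dist}(H,\tilde H)=\|\log(H^{-1/2}\tilde HH^{-1/2})\|,$$
which is invariant under $H\mapsto AHA'$. Here $H^{1/2}$ is the symmetric root.

### 2.1 The data-generating process

The losses of $D\ge2$ institutions follow
$$Y_t=\Sigma_t\varepsilon_t,\qquad t\in\mathbb Z, \tag{1}$$
with invertible $\Sigma_t$. We observe $(Y_t,Z_t)$ for $t=1,\dots,n$. The vector $Z_t$ contains weights $w_t\ne0$ and possibly other covariates. Let $\mathcal F_t$ be generated by $(\Sigma_{h+1},\varepsilon_h,Z_h)$, $h\le t$.

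The system loses $X_{t+1}=w_t'Y_{t+1}$. The choice $w_t=(1,0,\dots,0)'$ covers a reference index that is modeled as one of the components. With $\operatorname{VaR}_n(p)$ the $(1-p)$-quantile of $X_{n+1}$ given $\mathcal F_n$, define
$$\theta_{n,p}=E[Y_{n+1}\mid X_{n+1}>\operatorname{VaR}_n(p),\mathcal F_n],\qquad \mathrm{ES}_{n,p}=w_n'\theta_{n,p},\qquad \beta_{n,p}=\theta_{n,p}/\mathrm{ES}_{n,p}.$$
Thus $\theta_{n,p}$ collects the MES of all institutions, and $\beta_{n,p}$ determines their shares in the risk of the system.

### 2.2 Model assumptions

Fix constants $L\ge3$, $\kappa\ge0$ and $\rho>0$.

**Assumption 1.** *The process $(\Sigma_{t+1},\varepsilon_t,Z_t)$ is strictly stationary, and its β-mixing coefficients are bounded by a fixed sequence tending to zero. Each $\varepsilon_t$ is independent of $\mathcal F_{t-1}$.*

A *rule* $G$ assigns an invertible matrix, in a measurable way, to every finite string of observations. We write $G_{t,l}$ for its value on the $l\ge0$ observations preceding date $t$. A GARCH recursion with given parameters, initial values and square root is an example.

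**Assumption 2.** *For each $n$ and $e\in[1/n,1]$, a set $\mathcal G_n(e)$ of rules is given, with $\log|\mathcal G_n(e)|\le Le^{-\kappa}(\log n)^L$. Some unknown $G\in\mathcal G_n(e)$ satisfies*
$$\sum_{l=0}^{n-1}P\{\|G_{t,l}^{-1}\Sigma_t-I\|>e\}\le L(\log n)^L. \tag{2}$$

Different rules may generate the same distribution of the data, so this is not an identification condition.

**Assumption 3.** *The innovations have a Lebesgue density and satisfy*
$$(D+1)\,E[\varepsilon_t\varepsilon_t'/(1+|\varepsilon_t|^2)]=I. \tag{3}$$
*There are $\alpha\in[2+1/L,L]$ and a measure $\nu$ on $\mathbb R^D\setminus\{0\}$, with $\nu(r\,\cdot)=r^{-\alpha}\nu$ for all $r>0$, such that the functions*
$$\Psi_a(u)=\int x^{\otimes a}1\{u'x>1\}\,\nu(dx),\qquad a=0,1,2,$$
*satisfy, for all $|u|=1$ and $r\ge1$,*
$$1/L\le\Psi_0(u)\le L,\qquad \big\|r^{\alpha-a}E[\varepsilon_t^{\otimes a}1\{u'\varepsilon_t>r\}]-\Psi_a(u)\big\|\le Lr^{-\alpha\rho}. \tag{4}$$

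Condition (3) is a normalization that replaces $\operatorname{Var}(\varepsilon_t)=I$. Every law with a density satisfies it after a linear transformation (Kent and Tyler, 1991; Dümbgen et al., 2015), and that transformation can be absorbed into $\Sigma_t$. Condition (4) says that the Pareto approximation has relative error $O(q^\rho)$ at exceedance probability $q$. The extreme value index is $\gamma=1/\alpha<1/2$. No smoothness is required of the angular part of $\nu$.

**Example 1.** Let $\Sigma_t^0$ be a benchmark root from a parametric model, such as the symmetric or the Cholesky root. Let $S_t\in[0,1]^m$ be a predictable state, such as the rescaled conditional correlations. Suppose that their versions computed from $l$ observations, at a parameter $\vartheta$ in a bounded Euclidean set, satisfy
$$\|\Sigma^0_{t,l}(\vartheta)^{-1}\Sigma_t^0-I\|+|S_{t,l}(\vartheta)-S_t|\le M_{t,l}\,(|\vartheta-\vartheta^\circ|+c^l). \tag{5}$$
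Here $c<1$ and $\sup_lEM_{t,l}^\delta<\infty$ for some $\delta>0$. Now let
$$\Sigma_t=\Sigma_t^0\,O(S_t)\,A,$$
where $O(\cdot)$ is an unknown orthogonal-valued function in a Hölder ball of order $s$, and $A$ lies in a compact set of invertible matrices.

Then Assumption 2 holds with $\kappa=m/s$. Indeed, take a grid for $\vartheta$ of polynomial size. By Markov's inequality, the right side of (5) is below any prescribed negative power of $n$, with probability at least $1-1/n$, for each $l\ge(\log n)^2$. Combine this grid with a grid for $A$ and with a net of the Hölder ball. The latter has log-cardinality $O(e^{-m/s})$ (Kolmogorov and Tikhomirov, 1961). If $O(\cdot)$ belongs to a bounded Lipschitz parametric family, then $\kappa=0$.

Condition (5) is mild. In DCC–GARCH(1,1), the variances and the quasi-correlation matrix are geometrically weighted sums, and they are bounded below by their intercepts. Termwise differentiation gives (5) whenever $Y_t$ has some positive moment. For this, the parameter set should be compact and convex, with positive (definite) intercepts and autoregressive coefficients below one. Stationarity and mixing remain assumptions in this example.

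**Example 2.** After rescaling, two standard laws satisfy Assumption 3 with $\rho=2/\alpha$. The first is the multivariate $t_\alpha$-distribution, whose density is homogeneous up to a factor $1+O(|x|^{-2})$.

The second has independent $t_\alpha$-components, so that $\nu$ sits on the axes. Here, the event that two components are of order $r$ contributes $O(r^{-\alpha})$ to the error in (4). If only one component is large, integrate it out and expand in the remaining ones divided by $r$. The linear term vanishes by symmetry, and the remainder is $O(r^{-2})$.

Our last assumption concerns the number $k=k_n$ of tail observations and the risk level $p=p_n$. Put
$$\Lambda=\exp\sqrt{\log n},\quad J=\lfloor\sqrt{\log n}\rfloor,\quad \ell=\lfloor n/(\log n)^2\rfloor,\quad n_0=(J+2)\ell,\quad N=n-3n_0 .$$
Note that $\Lambda=n^{o(1)}$ and $N/n\to1$.

**Assumption 4.** *Let $\xi=1/(2+\max\{\kappa,1/\rho\})$. For some $\iota>0$, we have $n^\iota\le k\le n^{2\xi-\iota}$ and $d_n:=k/(Np)\ge1$.*

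### 2.3 Volatility filter

The filter depends only on $k$ and on the sets $\mathcal G_n(e)$. Its target accuracy is
$$\lambda=k^{-1/2}\exp\{-(\log n)^{3/4}\}.$$
We take $n$ to be large. All maximizers and minimizers are selected measurably, in the same way at every date.

We repeatedly use the following weighting scheme. Take finitely many candidates $i$, prior probabilities $\pi(i)$, and scores $T_{t,l}(i,i')=-T_{t,l}(i',i)\in[-1/2,1/2]$. Define
$$\pi_{t,0}=\pi,\qquad \pi_{t+1,l+1}(i)=\pi_{t,l}(i)\Big\{1+\sum_{i'}\pi_{t,l}(i')T_{t,l}(i,i')\Big\}. \tag{6}$$
By antisymmetry, each $\pi_{t,l}$ is a probability vector. It holds the weights at date $t$ of a run started $l$ days earlier. At date $t$, we give the pair $(l,i)$, $0\le l<\ell$, the *mass* $\pi_{t,l}(i)/\ell$.

**Step 1: the matrix $H_t=\Sigma_t\Sigma_t'$.** Let
$$Q(H;y)=\log\det H+(D+1)\log(1+y'H^{-1}y).$$
For a tolerance $\tau$, put $e=\tau/\log n$. The candidates are the rules $G^i\in\mathcal G_n(e)$, with uniform prior. Write $H^i_{t,l}=G^i_{t,l}G^{i\prime}_{t,l}$ and $\delta_{ii'}=\operatorname{dist}(H^i_{t,l},H^{i'}_{t,l})$. The scores are
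$$T_{t,l}(i,i')=e\,\frac{Q(H^{i'}_{t,l};Y_t)-Q(H^i_{t,l};Y_t)}{\delta_{ii'}}\quad\text{if }\delta_{ii'}>\tau,$$
and zero otherwise. They are bounded by $(2D+1)e$ in absolute value.

Among the closed balls centered at some $H^i_{t,l}$ that carry more than half of the mass, take a smallest one. Call its center $\hat H_t^{(\tau)}$. We compute a fine version ($\tau=\lambda$) and a coarse version ($\tau=1/\log n$). Let $\hat H_t$ be the fine version if the two are within distance 2, and the coarse version otherwise. Put $\hat\eta_t=\hat H_t^{-1/2}Y_t$.

**Step 2: conditional tail profiles.** Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For the thresholds $r_j=\Lambda^j$, $j=0,\dots,J$, define
$$\zeta_{j,t}(u)=\frac{\hat\eta_t}{r_j}\,\chi\Big(\frac{u'\hat\eta_t}{r_j}\Big)\,1\{|\hat\eta_t|\le r_j/\lambda\},\qquad |u|=1 .$$
We construct forecasts $\hat f_{j,t}$ of $\zeta_{j,t}$ recursively in $j$, starting from $\hat f_{-1,t}=0$.

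A candidate is a triple $i=(e,G,\omega)$. Here $e\in[1/n,1]$ is a power of $1/2$, $G\in\mathcal G_n(e)$, and $\omega\in\{0,1/n,\dots,1\}$. The prior draws the three entries in turn, each uniformly. Let $O^G_{t,l}=(G_{t,l}G_{t,l}')^{-1/2}G_{t,l}$, which is orthogonal. The candidate issues the forecasts $g^i_{t,0}=0$ and
$$g^i_{t,l}=\Pi\Big[\omega\hat f_{j-1,t}+O^G_{t,l}\star\frac1l\sum_{h=1}^l(O^G_{t-h,l-h})'\star\big(\zeta_{j,t-h}-\omega\hat f_{j-1,t-h}\big)\Big], \tag{7}$$
where $\Pi$ projects pointwise onto the ball of radius $\log n$. Thus a candidate uses its rotation only for the part that the previous threshold has left unexplained.

For each pair $i\ne i'$, choose unit vectors $u,v$ with
$$v'(g^i_{t,l}-g^{i'}_{t,l})(u)=\|g^i_{t,l}-g^{i'}_{t,l}\|,$$
and use $(u,-v)$ for the reversed pair. The scores are
$$T_{t,l}(i,i')=\frac\lambda4\,v'\Big\{\zeta_{j,t}(u)-\frac{g^i_{t,l}(u)+g^{i'}_{t,l}(u)}2\Big\}.$$
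They are bounded by $(1+\lambda\log n)/4$ in absolute value. Let $\hat f_{j,t}$ be the mass-weighted average of the $g^i_{t,l}$.

**Step 3: alignment.** Let $\hat J$ be the largest $j\le J$ such that $|\hat\eta_t|>r_j$ for at least $\lambda^{-2}$ dates $t\in(n_0-\ell,n_0]$. Put $\hat J=0$ if there is none. For $t>n_0$, define
$$\hat O_t\in\operatorname*{argmin}_{O\text{ orthogonal}}\|\hat f_{\hat J,t}-O\star\hat f_{\hat J,n_0+1}\|,\qquad \hat\Sigma_t=\hat H_t^{1/2}\hat O_t .$$
The matrix $\hat\Sigma_t$ depends only on the first $n_0$ observations and on the $n_0$ observations preceding $t$. It need not be close to $\Sigma_t$.

### 2.4 MES estimator

Compute the residuals $\hat\Sigma_t^{-1}Y_t$ on the $N$ dates $\mathcal T=\{n_0+1,\dots,n-2n_0\}$. Cap their lengths at the $\lceil\Lambda\rceil$-th largest length, and call the results $\hat\varepsilon_t$. The cap guards against the few dates on which the filter fails. Then form the scenarios
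$$Y_t^*=\hat\Sigma_{n+1}\hat\varepsilon_t,\qquad X_t^*=w_n'Y_t^*,\qquad t\in\mathcal T.$$
Let $X^*_{(k+1)}$ be the $(k+1)$-th largest $X_t^*$, and let $\mathcal K=\{t:X_t^*>X^*_{(k+1)}\}$. Put
$$\hat\gamma=\frac1{|\mathcal K|}\sum_{t\in\mathcal K}\log\frac{X_t^*}{X^*_{(k+1)}},\qquad \hat\beta=\frac1{|\mathcal K|}\sum_{t\in\mathcal K}\frac{Y_t^*}{X_t^*},$$
and let $\hat\Omega$ be the empirical covariance matrix of the ratios $Y_t^*/X_t^*$, $t\in\mathcal K$. Our forecasts are
$$\widehat{\mathrm{ES}}_{n,p}=\frac{d_n^{\hat\gamma}X^*_{(k+1)}}{1-\hat\gamma},\qquad \hat\theta_{n,p}=\widehat{\mathrm{ES}}_{n,p}\,\hat\beta .$$
They satisfy $w_n'\hat\theta_{n,p}=\widehat{\mathrm{ES}}_{n,p}$. The *oracle* forecasts are defined in the same way, with $\Sigma_t$ in place of $\hat\Sigma_t$ at all dates.

## 3 Asymptotic normality of MES forecasts

Let $\sigma_n=|\Sigma_{n+1}'w_n|$ and $u_n=\Sigma_{n+1}'w_n/\sigma_n$. Define
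$$\mu(u)=(1-\gamma)\frac{\Psi_1(u)}{\Psi_0(u)},\qquad \Gamma(u)=(1-2\gamma)\frac{\Psi_2(u)}{\Psi_0(u)}-\mu(u)\mu(u)',$$
$$v_n^2=\gamma^2\Big\{1+\Big(\log d_n+\frac1{1-\gamma}\Big)^2\Big\}.$$
Let $\Omega_n$ be measurable with respect to a σ-field $\mathcal C_n$. We call $W_n$ *asymptotically $\mathcal N(0,\Omega_n)$ given $\mathcal C_n$* if
$$E[g(W_n)\mid\mathcal C_n]-\int g\,d\mathcal N(0,\Omega_n)\to0$$
in probability for every bounded Lipschitz function $g$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. The data-generating process may depend on $n$, as long as $D,L,\kappa,\rho,\iota$ and the bound on the mixing coefficients do not. Then*
$$\sqrt k\,\Big(\frac1{v_n}\log\frac{\widehat{\mathrm{ES}}_{n,p}}{\mathrm{ES}_{n,p}},\ \ \sigma_n\Sigma_{n+1}^{-1}(\hat\beta-\beta_{n,p})\Big)$$
*is asymptotically $\mathcal N\big(0,\operatorname{diag}(1,\Gamma(u_n))\big)$ given $(\Sigma_{n+1},w_n)$. Moreover, $\hat\gamma-\gamma=O_P(k^{-1/2})$ and*
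$$\sigma_n^2\,\Sigma_{n+1}^{-1}\hat\Omega\,(\Sigma_{n+1}^{-1})'-\Gamma(u_n)=o_P(1).$$
*The same statements hold for the oracle forecasts.*

**Proof:** See Appendix A. ∎

Because the process may change with $n$, the convergence is uniform over the model. In particular, it holds along sequences of innovation laws that approach sphericity at any speed.

The maximum in the definition of $\xi$ arises as follows. At a threshold with exceedance probability $q$, the tail differs from that at the previous threshold by about $q^\rho$. To forecast this difference to accuracy $\lambda$, the rotation is needed only to accuracy $\lambda/q^\rho$. Choosing among the corresponding candidates from $nq$ exceedances requires, roughly,
$$(q^\rho/\lambda)^\kappa\le nq\lambda^2\qquad\text{for all }q\in[\lambda^{1/\rho},1].$$
Both sides are powers of $q$, so only the two endpoints matter. They give $n\lambda^{2+\kappa}\ge1$ and $n\lambda^{2+1/\rho}\ge1$. Lemma 5 makes this argument rigorous.

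The unknown $\Sigma_{n+1}$ cancels after studentization. Let $\hat v_n$ be $v_n$ with $\hat\gamma$ in place of $\gamma$. Let $\Phi$ be the standard normal distribution function, and let $\hat\Omega^+$ be the Moore–Penrose inverse of $\hat\Omega$.

**Corollary 1.** *Suppose the conditions of Theorem 1 hold.*

*(i) Let $a_n$ be the $d$-th row of $\Sigma_{n+1}$, written as a column and scaled to unit length. Suppose that $\log d_n=o(\sqrt k)$ and that $a_n'\Psi_2(u_n)a_n$ is bounded away from zero in probability. Then, for $z>0$, the probability given $(\Sigma_{n+1},w_n)$ that*
$$\Big[\hat\theta_{n,p,d}\mp z\,\widehat{\mathrm{ES}}_{n,p}\sqrt{(\hat v_n^2\hat\beta_d^2+\hat\Omega_{dd})/k}\Big]$$
*contains $\theta_{n,p,d}$ converges in probability to $2\Phi(z)-1$.*

*(ii) If the second smallest eigenvalue of $\Gamma(u_n)$ is bounded away from zero in probability, then*
$$k(\hat\beta-\beta_{n,p})'\hat\Omega^+(\hat\beta-\beta_{n,p})\xrightarrow{d}\chi^2_{D-1}.$$

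**Proof:** See Appendix A. ∎

Both non-degeneracy conditions hold if $\nu$ has a density that is bounded below on the unit sphere by a fixed positive constant. Part (i) allows $d_n$ to stay bounded. Part (ii) gives a confidence region for the risk shares, and hence a test of equal risk contributions. Its size is of order $k^{-1/2}$, with no factor $\log d_n$.

**Remark 1.** Our assumptions do not nest those of Hoga (2023). His diagonal model allows the institutions to have different tail indices, and he needs no mixing condition. We impose a common tail index, which is natural when $\Sigma_t$ mixes the shocks. We also require stationary weights, which includes arbitrary constant ones.

## 4 Optimal rates

We measure the error of a forecast $\tilde\theta$ by
$$\mathcal L(\tilde\theta)=\frac{|H_{n+1}^{-1/2}(\tilde\theta-\theta_{n,p})|}{|H_{n+1}^{-1/2}\theta_{n,p}|}.$$
The lower bounds already hold in the following special case of Example 1, which we call the *rotation model*. The weights are $(1,0,\dots,0)'$. The remaining covariates $S_{t+1}$, observed at date $t$, are i.i.d. uniform on $[0,1]^m$ and independent of the losses up to that date. The matrix $\Sigma_t$ rotates the first two coordinates by an angle $\phi(S_t)$, where $\phi$ lies in the unit Hölder ball of order $s$. Thus $H_t=I$ is known, only the root is in doubt, and $\kappa=m/s$.

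We call a sequence $\delta_n$ a *lower bound* for a family of processes if, for some $c>0$,
$$\liminf_{n\to\infty}\,\inf_{\tilde\theta}\,\sup P\{\mathcal L(\tilde\theta)\ge c\,\delta_n\}>0.$$
The infimum runs over all forecasts based on the sample, and the supremum over the family.

**Theorem 2.** *Let $n^{-L}\le p\le1/n$.*

*(a) For $\iota\in(0,\xi)$ and $k=\lfloor n^{2\xi-\iota}\rfloor$, we have $P\{\mathcal L(\hat\theta_{n,p})>n^{-\xi+\iota}\}\to0$, uniformly over all processes satisfying Assumptions 1–3.*

*(b) Consider the rotation model under Assumptions 1–3, with $L$ large enough. Then $n^{-1/(2+1/\rho)}$ is a lower bound even if the root is known, and $n^{-1/(2+\kappa)}$ is a lower bound even if the innovation law is known. In particular, $n^{-\xi}$ is a lower bound.*

*(c) In the rotation model, drop the independence of $\varepsilon_t$ and $\mathcal F_{t-1}$. Require only that the conditional law of $\varepsilon_t$ satisfy Assumption 3, with $L$ large enough and with $\alpha$ and $\nu$ fixed over time. Then $n^{-1/(2+\kappa+1/\rho)}$ is a lower bound.*

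**Proof:** See Appendix E. ∎

The two rates in (b) are those of tail index estimation (Hall and Welsh, 1984) and of nonparametric regression (Stone, 1982). The content of (a) is that the slower of the two is attained, up to an arbitrarily small power of $n$, when both problems are present at once. Part (c) shows that this cannot be done from assumptions on the tail approximation alone.

Thus an unknown root of smoothness $s$ in $m$ state variables leaves the exponent unchanged exactly when $s\ge m\rho$. For the laws in Example 2, we have $\rho=2/\alpha<1$. At these values of $\rho$, the root of a bivariate model may depend on the conditional correlation in an arbitrary Lipschitz way at no cost. Some restriction on the root is indispensable, however. Appendix E also shows that no forecast is uniformly consistent over all continuous roots.

## 5 Conclusion

Under Assumptions 1–4, inference on extreme MES forecasts does not require an identified volatility model. A bound on the size of the model class is enough to reproduce the oracle's limit law. For Hölder classes of roots, the optimal rate exponent is the smaller of the exponent for learning the class and the exponent for learning the tail.

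Our results are asymptotic, and we have not studied finite-sample performance. The filter uses polynomially many candidates for parametric models but exponentially many for Hölder classes, and its subpolynomial factors are large. A practical version would therefore be valuable. We also leave open the exact logarithmic factors in the minimax rate, a data-driven choice of $k$, and nonstationary market weights.

# Appendix

Throughout, $n$ is large. The positive constants $K$ and $c$ depend only on the fixed constants in the assumptions and may change between occurrences. We write $x\lesssim y$, or $x=O^*(y)$, if $|x|\le K\Lambda^Ky$. Powers of $\log n$ are $O^*(1)$, and $O^*(\lambda)=o(k^{-1/2})$. We abbreviate $E[\,\cdot\mid\mathcal F_{t-1}]$ by $E_{t-1}$, and $\varepsilon$ denotes a generic innovation. Assumption 4 implies
$$\ell\lambda^{2+\kappa}\ge1,\qquad \ell\lambda^{2+1/\rho}\ge1,\qquad (k/N)^\rho=o(k^{-1/2}). \tag{8}$$

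We record three consequences of Assumption 3. Applying (4) along the coordinate axes gives $P\{|\varepsilon|>r\}\le Kr^{-\alpha}$. Hence
$$E\big[|\varepsilon/r|^b1\{|\varepsilon|>r\}\big]\le Kr^{-\alpha}\qquad\text{for }r>0,\ 0\le b\le2+1/(2L). \tag{9}$$
Conversely, $P\{|\varepsilon|>r\}\ge cr^{-\alpha}$ for large $r$.

Second, polar coordinates give $\Psi_a(u)=\frac\alpha{\alpha-a}\int x^{\otimes a}(u'x)_+^{\alpha-a}\varsigma(dx)$, where $\varsigma$ is a measure of mass at most $K$ on the sphere. Therefore $\Psi_a$ is homogeneous of degree $\alpha-a$, and
$$u'\Psi_1(u)=\Psi_0(u)/(1-\gamma),\qquad \nabla\Psi_1=(\alpha-2)\Psi_2. \tag{10}$$
Moreover, on bounded sets $\Psi_2$ is bounded and Hölder continuous with exponent $1/L$.

Third, let $\|C\|,\|C^{-1}\|\le K$. Put $\Psi_0^C(u)=\Psi_0(C'u)$, $\Psi_1^C(u)=C\Psi_1(C'u)$ and $\Psi_2^C(u)=C\Psi_2(C'u)C'$. Applying (4) in the direction of $C'u$ gives, for $|u|=1$ and large $r$,
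$$E[(C\varepsilon)^{\otimes a}1\{u'C\varepsilon>r\}]=r^{a-\alpha}\{\Psi_a^C(u)+O(r^{-\alpha\rho})\}. \tag{11}$$

## A Proof of Theorem 1

The proof rests on three propositions. Put
$$\delta_t=\operatorname{dist}(\hat H_t,H_t),\qquad O_t=H_t^{-1/2}\Sigma_t,\qquad A_t=\hat H_t^{-1/2}\Sigma_t .$$
Then $O_t$ is orthogonal and $\hat\eta_t=A_t\varepsilon_t$. Call date $t$ *regular* if $\delta_t\le3$. This event belongs to $\mathcal F_{t-1}$.

**Proposition 1.** *Under Assumptions 1–4, $P\{\delta_t>3\}\le(\log n)^K/n$ and $E[1\wedge\delta_t]\lesssim\lambda$. On regular dates, $\|A_t^{\pm1}\|\le K$ and $\|A_t-O_t\|\le K\delta_t$.*

**Proposition 2.** *Under Assumptions 1–4, there are random variables $y_t\ge0$ with $\sup_tEy_t\lesssim\lambda$ such that, with probability tending to one,*
$$\|(\hat O_t'O_t)\star\Psi_1-O_{n_0+1}\star\Psi_1\|\le2(y_t+y_{n_0+1})\qquad\text{for all }t>n_0 .$$

The third proposition says that the estimators of Section 2.4 are unaffected by predictable transformations that nearly preserve $\Psi_1$. These transformations need not be close to the identity. Put $\Delta(C)=\|\Psi_1^C-\Psi_1\|$.

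**Proposition 3.** *Suppose Assumptions 3 and 4 hold. Let $\varepsilon_1,\dots,\varepsilon_N$ be adapted to a filtration $(\mathcal H_t)$, with $\varepsilon_t$ independent of $\mathcal H_{t-1}$. Let $u$ be an $\mathcal H_0$-measurable unit vector. Let $C_t$ be $\mathcal H_{t-1}$-measurable, with $\|C_t^{\pm1}\|\le K$ and*
$$\bar\Delta:=N^{-1}\sum_t\Delta(C_t)=o_P(k^{-1/2}).$$
*Let $\tilde V_t$ be random vectors with $\max_t|\tilde V_t|=O_P(n^\gamma)$ that differ from $V_t=C_t\varepsilon_t$ on $O_P(\Lambda)$ dates.*

*Compute the statistics of Section 2.4 from $(u'\tilde V_t,\tilde V_t)$ in place of $(X_t^*,Y_t^*)$. Denote the order statistic, the tail index estimate, the mean ratio and the covariance matrix by $\tilde X_{(k+1)}$, $\hat\gamma$, $\hat\mu$ and $\hat\Gamma$. Let $r=(N\Psi_0(u)/k)^\gamma$. Then*
$$\sqrt k\,\big(\log(\tilde X_{(k+1)}/r),\ \hat\gamma-\gamma,\ \hat\mu-\mu(u)\big)$$
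*is asymptotically $\mathcal N(0,\operatorname{diag}(\gamma^2,\gamma^2,\Gamma(u)))$ given $\mathcal H_0$, and $\hat\Gamma-\Gamma(u)=o_P(1)$.*

The propositions are proved in Appendices B–D.

**Proof of Theorem 1:** We apply Proposition 3 to $\tilde V_t=\Sigma_{n+1}^{-1}Y_t^*$ and $u=u_n$. Note that
$$X_t^*=\sigma_nu_n'\tilde V_t,\qquad \sigma_n\Sigma_{n+1}^{-1}\hat\beta=\hat\mu,\qquad \sigma_n^2\Sigma_{n+1}^{-1}\hat\Omega(\Sigma_{n+1}^{-1})'=\hat\Gamma. \tag{A.1}$$

*The transformations.* If both $t$ and $n+1$ are regular, put
$$C_t=\Sigma_{n+1}^{-1}\hat\Sigma_{n+1}\hat\Sigma_t^{-1}\Sigma_t=A_{n+1}^{-1}\hat O_{n+1}\hat O_t'A_t .$$
Otherwise put $C_t=I$. In the first case, Proposition 1 shows that $C_t$ is within $K(\delta_t+\delta_{n+1})$ of the orthogonal matrix $U_t=(\hat O_{n+1}'O_{n+1})'(\hat O_t'O_t)$. On the event of Proposition 2,
$$\Delta(U_t)=\|(\hat O_t'O_t)\star\Psi_1-(\hat O_{n+1}'O_{n+1})\star\Psi_1\|\le2y_t+2y_{n+1}+4y_{n_0+1}.$$
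By (10), $\Delta$ is Lipschitz on bounded sets. Markov's inequality now gives $\bar\Delta=o_P(k^{-1/2})$.

*The exceptional dates.* With probability tending to one, $n+1$ is regular and fewer than $\Lambda$ dates in $\mathcal T$ are irregular. On this event, $\tilde V_t=C_t\varepsilon_t$ on all but $2\lceil\Lambda\rceil$ dates. Moreover, the cap is at most the largest residual length on a regular date. By (9), it follows that $\max_t|\tilde V_t|\le K\max_t|\varepsilon_t|=O_P(n^\gamma)$.

*Predictability.* Let $\mathcal B$ be generated by $(\Sigma_{h+1},\varepsilon_h,Z_h)$, $n-n_0\le h\le n$. All statistics and targets in the theorem are measurable with respect to $\mathcal F_{n-2n_0}\vee\mathcal B$. By β-mixing, the joint law of these two blocks is within $o(1)$ of the product of their laws in total variation. We may therefore work under the product law. This also applies to the conditional statement. That statement says that $E[\{g(W_n)-\int g\,d\mathcal N(0,\Omega_n)\}1_B]\to0$, uniformly over $B\in\sigma(\Sigma_{n+1},w_n)$.

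Under the product law, use the filtration $\mathcal F_t\vee\mathcal B$, $n_0\le t\le n-2n_0$. Each $\varepsilon_t$ is independent of the past, each $C_t$ is predictable, and $(\Sigma_{n+1},w_n)$ is known at the initial date. Hence Proposition 3 applies.

*The target.* Let $x_p$ be the $(1-p)$-quantile of $u'\varepsilon$ at $u=u_n$. By (4), $x_p=rd_n^\gamma\{1+O(p^\rho)\}$. Using (4) again, together with (10),
$$\mathrm{ES}_{n,p}=\sigma_n\frac{rd_n^\gamma}{1-\gamma}\{1+O(p^\rho)\},\qquad \sigma_n\Sigma_{n+1}^{-1}\beta_{n,p}=\mu(u_n)+O(p^\rho).$$
Since $p\le k/N$, (8) gives $p^\rho=o(k^{-1/2})$. Thus
$$\log\frac{\widehat{\mathrm{ES}}_{n,p}}{\mathrm{ES}_{n,p}}=\log\frac{\tilde X_{(k+1)}}r+\Big(\log d_n+\frac1{1-\gamma}\Big)(\hat\gamma-\gamma)+o_P(k^{-1/2}).$$
The theorem follows from Proposition 3 and (A.1). For the oracle, take $C_t=I$. ∎

**Proof of Corollary 1:** (i) Divide $\sqrt k(\hat\theta_{n,p,d}-\theta_{n,p,d})$ by $\widehat{\mathrm{ES}}_{n,p}\sqrt{(H_{n+1})_{dd}}/\sigma_n$. Let $(W_1,W_2)$ be the vector in Theorem 1, and write $\mu=\mu(u_n)$. Since $v_n=o(\sqrt k)$, the result equals
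$$a_n'W_2+v_n(a_n'\mu)W_1\{1+o_P(1)\}+o_P(1).$$
Its asymptotic variance is $v_n^2(a_n'\mu)^2+a_n'\Gamma(u_n)a_n$, which is at least $c\,a_n'\Psi_2(u_n)a_n$. In the same units, the estimated variance is $\hat v_n^2(a_n'\hat\mu)^2+a_n'\hat\Gamma a_n$. The ratio of the two tends to one in probability, because $\hat v_n/v_n\to1$, $v_n|\hat\mu-\mu|\to0$ and $\hat\Gamma-\Gamma(u_n)\to0$.

(ii) Both $\hat\beta-\beta_{n,p}$ and the range of $\hat\Omega$ lie in $w_n^\perp$. The matrix $\sigma_n\Sigma_{n+1}^{-1}$ maps this space onto $u_n^\perp$. There, $\Gamma(u_n)$ and $\hat\Gamma$ have inverses that are bounded in probability. With probability tending to one, the statistic therefore equals $W_2'\hat\Gamma^+W_2$, and the claim follows. ∎

## B Proof of Proposition 1

For an array $x_{t,l}$ that is stationary in $t$, write $\bar Ex_{t,l}=\ell^{-1}\sum_{l=0}^{\ell-1}Ex_{t,l}$. All arrays in Steps 1 and 2 can be defined for every $t\in\mathbb Z$, and they are then stationary.

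**Lemma 1.** *For the weights (6) with stationary scores, and for every candidate $i$,*
$$\bar E\sum_{i'}\pi_{t,l}(i')\{T_{t,l}(i,i')-T_{t,l}(i,i')^2\}\le\ell^{-1}\log(1/\pi(i)).$$

**Proof:** We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. By this and Jensen's inequality, the sum over $i'$ is at most $\log\pi_{t+1,l+1}(i)-\log\pi_{t,l}(i)$. Add these bounds along one run of length $\ell$, and use that the final weight is at most one. Then take expectations and use stationarity. ∎

**Lemma 2.** *Let $H$ be $\mathcal F_{t-1}$-measurable, and put $\delta=\operatorname{dist}(H,H_t)$. Then*
$$c(\delta^2\wedge\delta)\le E_{t-1}[Q(H;Y_t)-Q(H_t;Y_t)]\le K\delta^2 .$$

**Proof:** Write $H=\Sigma_t\exp(\delta B)\Sigma_t'$, with $B$ symmetric and $\|B\|=1$. Treating $B$ as fixed, the expectation equals $g(\delta)-g(0)$, where
$$g(x)=x\operatorname{tr}B+(D+1)E\log\{1+\varepsilon'\exp(-xB)\varepsilon\}.$$
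By (3), $g'(0)=0$.

Let $b_a$ and $v_a$ be the eigenvalues and unit eigenvectors of $B$. Consider the distribution with weight proportional to 1 at the point 0, and to $(v_a'\varepsilon)^2\exp(-xb_a)$ at the point $b_a$. Then $g''(x)/(D+1)$ is the expected variance of this distribution. Hence $0\le g''\le D+1$.

Now choose $a$ with $|b_a|=1$. The variance is at least the product of the normalized weights at 0 and at $b_a$. For $0\le x\le1$, the Cauchy–Schwarz inequality, (3) and (9) give
$$g''(x)\ge c\,E\frac{(v_a'\varepsilon)^2}{(1+|\varepsilon|^2)^2}\ge\frac{c}{(D+1)^2E|\varepsilon|^2}\ge c .$$
This proves the claim for $\delta\le1$. Convexity gives the lower bound for $\delta>1$. ∎

**Proof of Proposition 1:** Fix $\tau\in\{\lambda,1/\log n\}$, and put $\varphi_\tau(x)=(1\wedge x)1\{x>\tau\}$. Let $i$ be the rule satisfying (2) for $e=\tau/\log n$. Say that it *fails* at $(t,l)$ if the event in (2) occurs.

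If it does not fail, then $\operatorname{dist}(H^i_{t,l},H_t)\le3e$. If also $\delta_{ii'}>\tau$, then $\operatorname{dist}(H^{i'}_{t,l},H_t)\ge\delta_{ii'}/2$. Since $e/\tau\to0$, Lemma 2 yields
$$E_{t-1}[T_{t,l}(i,i')-T_{t,l}(i,i')^2]\ge c\,e\,\varphi_\tau(\delta_{ii'}).$$
If it fails, the left side is at least $-Ke$. In either case,
$$\varphi_{2\tau}\big(\operatorname{dist}(H^{i'}_{t,l},H_t)\big)\le2\varphi_\tau(\delta_{ii'})1\{\text{no failure}\}+1\{\text{failure}\}.$$
The weights are predictable, so Lemma 1 and Assumption 2 give
$$\bar E\sum_{i'}\pi_{t,l}(i')\,\varphi_{2\tau}\big(\operatorname{dist}(H^{i'}_{t,l},H_t)\big)\le(\log n)^K\tau^{-1-\kappa}/\ell. \tag{B.1}$$

Let $\varrho$ be the radius of the smallest closed ball around $H_t$ that carries more than half of the mass. The ball of radius $2\varrho$ around any of its candidates contains it. So the ball selected in Step 1 has radius at most $2\varrho$. The two balls intersect, whence $\operatorname{dist}(\hat H_t^{(\tau)},H_t)\le3\varrho$. Also, at least half of the mass lies at distance $\varrho$ or more from $H_t$. By (B.1),
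$$E\varphi_{6\tau}\big(\operatorname{dist}(\hat H_t^{(\tau)},H_t)\big)\le3E\varphi_{2\tau}(\varrho)\le6(\log n)^K\tau^{-1-\kappa}/\ell .$$

Consequently, the error of the coarse version exceeds 1 with probability at most $(\log n)^K/n$. Outside this event, $\delta_t\le3$. By (8), the fine version satisfies $E[1\wedge\operatorname{dist}(\hat H^{(\lambda)}_t,H_t)]\lesssim\lambda$. It is discarded only if one of the two errors exceeds 1, which has probability $O^*(\lambda)$. This proves the two bounds on $\delta_t$.

Finally, let $t$ be regular. The singular values of $A_t$ lie between $\exp(-3/2)$ and $\exp(3/2)$. Write $\hat H_t=H_t^{1/2}\exp(B)H_t^{1/2}$, so that $\|B\|=\delta_t$. For $x\in[0,1]$, let $P_x$ be the symmetric root of $H_t^{1/2}\exp(xB)H_t^{1/2}$. Differentiation gives
$$\dot P_xP_x+P_x\dot P_x=P_xB_xP_x,$$
where $B_x$ is symmetric and similar to $B$. In an eigenbasis of $P_x$, with eigenvalues $p_a$, this reads
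$$(P_x^{-1}\dot P_x)_{ab}=\frac{p_b}{p_a+p_b}(B_x)_{ab}.$$
Hence $\|P_x^{-1}\dot P_x\|\le\sqrt D\,\delta_t$. The derivative of $P_x^{-1}P_0$ is $-(P_x^{-1}\dot P_x)P_x^{-1}P_0$, so Gronwall's inequality gives $\|P_1^{-1}P_0-I\|\le K\delta_t$. Since $A_t=P_1^{-1}P_0O_t$, the proof is complete. ∎

## C Proof of Proposition 2

Put $q_j=r_j^{-\alpha}$ and $f_{-1}=0$. For $j\ge0$, define
$$f_j(u)=E[(\varepsilon/r_j)\chi(u'\varepsilon/r_j)],\qquad b_j=f_j-\Lambda^{-\alpha}f_{j-1}.$$
Write $f_{j,t}=O_t\star f_j$, and let $c_\alpha=\int_1^2\chi'(y)y^{1-\alpha}dy\in[2^{1-L},1]$. All constants below are independent of $j$.

**Lemma 3.** *We have $\|f_j/q_j-c_\alpha\Psi_1\|\le Kq_j^\rho$. For orthogonal $O$ and $\tilde O$,*
$$\|O\star b_j-\tilde O\star b_j\|\lesssim q_j^{1+\rho}\|O-\tilde O\|.$$

**Proof:** Insert $\chi(x)=\int_1^2\chi'(y)1\{x>y\}dy$ into the definition of $f_j$, and apply (4) with $a=1$. This gives the first claim.

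Next, $\nabla f_j(u)=E[r_j^{-2}\varepsilon\varepsilon'\chi'(u'\varepsilon/r_j)]$. The same argument with $a=2$ gives
$$\nabla f_j/q_j=\Psi_2\int_1^2\chi''(y)y^{2-\alpha}dy+O(q_j^\rho)=c_\alpha\nabla\Psi_1+O(q_j^\rho).$$
The second equality uses integration by parts and (10).

For $j\ge1$, we have $b_j=q_j(f_j/q_j-f_{j-1}/q_{j-1})$. Hence its supremum norm and its Lipschitz constant on the sphere are at most $Kq_jq_{j-1}^\rho\lesssim q_j^{1+\rho}$. For $j=0$, both are at most $K$. The second claim follows. ∎

Call $j$ *admissible* if $\ell\lambda^2q_j\ge\Lambda^{-L}$. The admissible indices form an initial segment, and they satisfy $1/\ell\lesssim\lambda^2q_j$.

**Lemma 4.** *For admissible $j$, we have $E\|\zeta_{j,t}\|^2\lesssim q_j$ and $E\|E_{t-1}\zeta_{j,t}-f_{j,t}\|\lesssim\lambda q_j$.*

**Proof:** We always have $\|\zeta_{j,t}\|\le1/\lambda$ and $\|f_{j,t}\|\le K$. By Proposition 1, irregular dates contribute $O^*(\lambda^{-2}/\ell)$ and $O^*(\lambda^{-1}/\ell)$ to the two expectations. By admissibility, these are of the required order.

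Now let $t$ be regular. Then (9) gives $E_{t-1}\|\zeta_{j,t}\|^2\le Kq_j$. Removing the truncation changes $E_{t-1}\zeta_{j,t}$ by at most
$$\lambda E_{t-1}\big[|\hat\eta_t/r_j|^21\{|\hat\eta_t|>r_j\}\big]\le K\lambda q_j .$$
The map $x\mapsto x\chi(u'x)$ vanishes for $|x|\le1$, and its derivative is bounded by $K(1+|x|)$. Its values at $A_t\varepsilon_t/r_j$ and $O_t\varepsilon_t/r_j$ therefore differ by at most $K\delta_t|\varepsilon_t/r_j|^21\{|\varepsilon_t|>cr_j\}$. The conditional mean of this bound is at most $K\delta_tq_j$. Proposition 1 completes the proof. ∎

The next lemma is the main step.

**Lemma 5.** *Uniformly over admissible $j\le J$, we have $x_j:=E\|\hat f_{j,t}-f_{j,t}\|/q_j\lesssim\lambda$.*

**Proof:** Put $x_{-1}=0$. We show that
$$x_j\le14x_{j-1}+O^*(\lambda). \tag{C.1}$$
This suffices, because $14^{J+1}\le K\Lambda^K$.

*A good candidate.* Define $i=(e,G,\omega)$ as follows. Let $e$ be the largest power of $1/2$ not exceeding $1\wedge\lambda q_j^{-\rho}$. Let $G$ satisfy (2) for this $e$. Let $\omega$ be the largest grid point not exceeding $\Lambda^{-\alpha}$. We claim that
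$$\log(1/\pi(i))\lesssim e^{-\kappa}\lesssim\ell\lambda^2q_j. \tag{C.2}$$
The first inequality follows from Assumption 2. If $q_j^\rho\le\lambda$, then $e=1$ and the second follows from admissibility. Otherwise, $q_j\in[\lambda^{1/\rho},1]$ and
$$\frac{e^{-\kappa}}{\ell\lambda^2q_j}\le\frac{2^\kappa q_j^{\rho\kappa-1}}{\ell\lambda^{2+\kappa}}\le2^\kappa\max\Big\{\frac1{\ell\lambda^{2+\kappa}},\frac1{\ell\lambda^{2+1/\rho}}\Big\}\le2^\kappa .$$
Here we evaluated the monotone function $q\mapsto q^{\rho\kappa-1}$ at the two endpoints and used (8).

*Its error.* Define
$$R_t=\Lambda^{-\alpha}f_{j-1,t}-\omega\hat f_{j-1,t},\qquad B_t=E_{t-1}\zeta_{j,t}-f_{j,t},$$
$$M_t=\zeta_{j,t}-E_{t-1}\zeta_{j,t},\qquad F_{t,l}=O_t\star b_j-O^G_{t,l}\star b_j .$$
Then $f_{j,t}-\omega\hat f_{j-1,t}=O_t\star b_j+R_t$. For $l\ge1$, the bracket in (7) minus $f_{j,t}$ therefore equals
$$-R_t-F_{t,l}+O^G_{t,l}\star\frac1l\sum_{h=1}^l(O^G_{t-h,l-h})'\star\big(F_{t-h,l-h}+R_{t-h}+B_{t-h}+M_{t-h}\big). \tag{C.3}$$
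The projection $\Pi$ does not increase this error. We bound the terms in turn.

By the choice of $\omega$, we have $E\|R_t\|\le q_jx_{j-1}+O^*(q_j/n)$. By Lemma 4, $E\|B_t\|\lesssim\lambda q_j$.

If $G$ does not fail at $(t,l)$, then $\|O^G_{t,l}-O_t\|\le Ke$. This is trivial for $e>1/4$. For $e\le1/4$, the last paragraph of Appendix B shows that $(G_{t,l}G_{t,l}')^{-1/2}\Sigma_t$ is within $Ke$ of $O_t$. The same matrix equals $O^G_{t,l}G_{t,l}^{-1}\Sigma_t$, so it is within $e$ of $O^G_{t,l}$. By Lemma 3,
$$E\|F_{t,l}\|\lesssim q_j^{1+\rho}\big(e+P\{G\text{ fails at }(t,l)\}\big).$$
Now $eq_j^\rho\le\lambda$ and $\sum_{1\le l<\ell}1/l\lesssim1$. By (2), the $F$-terms in (C.3) contribute $O^*(\lambda q_j+q_j/\ell)=O^*(\lambda q_j)$ after averaging over $l$.

The rotated $M$-terms are martingale differences. Any martingale differences $m_h$ in $\mathbb R^b$, $b\ge3$, satisfy
$$E\Big\|\sum_hm_h\Big\|_\infty^2\le K(\log b)\sum_hE\|m_h\|_\infty^2 .$$
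This follows from the inequality $E\|\sum_hm_h\|_a^2\le(a-1)\sum_hE\|m_h\|_a^2$ for $a\ge2$ (Pinelis, 1994), with $a=2\log b$. Our terms are Lipschitz in $u$ with constant $K\lambda^{-2}\le Kn$. Apply the inequality on an $n^{-3}$-net of the sphere, and use Lemma 4. The average of $l$ terms then has expected norm $O^*(\sqrt{q_j/l})$. Averaging over $l$ gives $O^*(\sqrt{q_j/\ell})=O^*(\lambda q_j)$.

The case $l=0$ contributes at most $Kq_j/\ell$. Altogether,
$$\mathcal E:=\bar E\|g^i_{t,l}-f_{j,t}\|\le2q_jx_{j-1}+O^*(\lambda q_j). \tag{C.4}$$

*Aggregation.* Write $g=g^i_{t,l}$ and $z_{i'}=\|g-g^{i'}_{t,l}\|\le2\log n$. The score $T=T_{t,l}(i,i')$ equals
$$T=\frac\lambda4\Big\{v'(\zeta_{j,t}-g)(u)+\frac{z_{i'}}2\Big\}$$
for $i'\ne i$. Consequently,
$$E_{t-1}T\ge\frac\lambda4\Big\{\frac{z_{i'}}2-\|g-f_{j,t}\|-\|B_t\|\Big\},\qquad T^2\le\frac{3\lambda^2}{16}\Big\{\|\zeta_{j,t}\|^2+\|g\|^2+\frac{z_{i'}^2}4\Big\}.$$
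Both bounds also hold for $i'=i$, where $T=0$. We have $\|g\|^2\le(\log n)(\|g-f_{j,t}\|+Kq_j)$ and $\lambda\log n\to0$. Hence
$$E_{t-1}[T-T^2]\ge\frac\lambda4\Big\{\frac{z_{i'}}3-2\|g-f_{j,t}\|-\|B_t\|-\lambda E_{t-1}\|\zeta_{j,t}\|^2-K\lambda q_j\log n\Big\}.$$
Lemmas 1 and 4, together with (C.2), now give
$$\bar E\sum_{i'}\pi_{t,l}(i')z_{i'}\le6\mathcal E+O^*(\lambda q_j)+\frac{12\log(1/\pi(i))}{\lambda\ell}\le6\mathcal E+O^*(\lambda q_j).$$
Since $\hat f_{j,t}$ is the weighted average of the candidates' forecasts, the triangle inequality yields $q_jx_j\le7\mathcal E+O^*(\lambda q_j)$. Inserting (C.4) proves (C.1). ∎

**Proof of Proposition 2:** Let $j^*$ be the largest $j$ with $\ell\lambda^2q_j\ge1$. By (8), $j^*\to\infty$. Since $\alpha>2$, also $j^*+2\le J$.

We first locate $\hat J$. The expected number of exceedances of $r_{j^*+2}$ counted in Step 3 is at most $K\ell q_{j^*+2}+(\log n)^K=o(\lambda^{-2})$. For the threshold $r_{j^*-1}$, each regular date has conditional exceedance probability between $cq_{j^*-1}$ and $Kq_{j^*-1}$. Moreover, $\ell q_{j^*-1}\ge\Lambda^\alpha\lambda^{-2}$, and all but $o_P(\ell)$ dates are regular. By Chebyshev's inequality for martingales, this count exceeds $\lambda^{-2}$ with probability tending to one. Hence $P\{|\hat J-j^*|\le1\}\to1$.

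The three indices with $|j-j^*|\le1$ are admissible. They also satisfy $q_j\lesssim1/(\ell\lambda^2)\le\lambda^{1/\rho}$. Lemmas 3 and 5 therefore give $Ey_t\lesssim\lambda$ for
$$y_t=\sum_{|j-j^*|\le1}\Big\|\frac{\hat f_{j,t}}{c_\alpha q_j}-O_t\star\Psi_1\Big\|.$$

Suppose that $|\hat J-j^*|\le1$. Comparison with $O=O_tO_{n_0+1}'$ shows that the minimum in Step 3, divided by $c_\alpha q_{\hat J}$, is at most $y_t+y_{n_0+1}$. By the triangle inequality,
$$\|O_t\star\Psi_1-(\hat O_tO_{n_0+1})\star\Psi_1\|\le2(y_t+y_{n_0+1}).$$
Acting with $\hat O_t'$ gives the claim. ∎

## D Proof of Proposition 3

Here, $E_{t-1}$ refers to $\mathcal H_{t-1}$. Write $X_t=u'V_t$, $\mu=\mu(u)$ and $\Gamma=\Gamma(u)$. For $x\in[1/2,2]$, define
$$\psi_t(x)=1\{X_t>rx\}\Big(1,\ \log\frac{X_t}{rx}-\gamma,\ \frac{V_t}{X_t}-\mu\Big),\qquad S(x)=\frac1k\sum_t\psi_t(x).$$
Denote the three blocks of $S$ by $S_0,S_1,S_2$.

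*Conditional moments.* By (10), $|\Psi_0^C(u)-\Psi_0(u)|\le\Delta(C)$. The function $\Psi_1^C-\Psi_1$ is bounded by $K\Delta(C)$ on the ball of radius 2. Its derivative $(\alpha-2)(\Psi_2^C-\Psi_2)$ is Hölder continuous. A difference quotient with step $h\le1$ therefore gives $\|\Psi_2^C(u)-\Psi_2(u)\|\le K\{\Delta(C)/h+h^{1/L}\}$. Optimizing over $h$,
$$\|\Psi_2^C(u)-\Psi_2(u)\|\le K\Delta(C)^{1/(L+1)}.$$

For $g$ equal to a power of $\log(y/y_0)$, to $1/y$ or to $1/y^2$, Fubini's theorem gives
$$E_{t-1}[g(X_t)V_t^{\otimes a}1\{X_t>y_0\}]=g(y_0)m_a(y_0)+\int_{y_0}^\infty g'(y)m_a(y)\,dy,$$
where $m_a(y)=E_{t-1}[V_t^{\otimes a}1\{X_t>y\}]$. The same holds for $g(y)=\log(y/y_0)/y$. Insert (11) and the preceding bounds. The leading terms are the moments of a pair in which $\log(X_t/y_0)$ is exponential with mean $\gamma$, and $V_t/X_t$ is uncorrelated with it and has mean $\mu$ and covariance $\Gamma$. Since $N\Psi_0(u)r^{-\alpha}=k$, we obtain
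$$\frac1k\sum_tE_{t-1}\psi_t(x)=(x^{-\alpha},0,0)+O\big(\bar\Delta+(k/N)^\rho\big)=(x^{-\alpha},0,0)+o_P(k^{-1/2}), \tag{D.1}$$
$$\frac1k\sum_t\operatorname{Var}_{t-1}\psi_t(1)=\operatorname{diag}(1,\gamma^2,\Gamma)+o_P(1).$$
By (9), $k^{-1}\sum_tE_{t-1}|\psi_t(1)|^{2+1/(2L)}\le K$, which implies the conditional Lindeberg condition.

Apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) under the conditional laws given $\mathcal H_0$, along subsequences on which the bounded covariance matrices converge. It shows that
$$\sqrt k\{S(1)-(1,0,0)\}\ \text{ is asymptotically }\ \mathcal N(0,\operatorname{diag}(1,\gamma^2,\Gamma))\ \text{ given }\mathcal H_0. \tag{D.2}$$

*Moving the threshold.* For fixed $z_1<z_2$, let $I_t$ be the indicator of $z_1<\sqrt k(X_t/r-1)\le z_2$. Apply (11) with $a=0$ and $a=2$ at the two thresholds. By (8),
$$\sum_tE_{t-1}[(1+|V_t/r|^2)I_t]\le K\sqrt k\,(z_2-z_1)+o(\sqrt k). \tag{D.3}$$
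For fixed $z$, the martingale part of $\sqrt k\{S(1+z/\sqrt k)-S(1)\}$ therefore has variance $O(k^{-1/2})$. With (D.1), this gives
$$\sqrt k\{S(1+z/\sqrt k)-S(1)\}=(-\alpha z,0,0)+o_P(1). \tag{D.4}$$
On $[z_1,z_2]$, the left side oscillates by at most
$$Kk^{-1/2}\sum_t(1+|V_t/r|)I_t+K(z_2-z_1)S_0(1/2).$$
By (D.1), (D.3) and Chebyshev's inequality, this is at most $K(z_2-z_1)+o_P(1)$. Using a finite grid, we conclude that (D.4) holds uniformly on bounded sets of $z$.

*Exceptional dates.* Let $\tilde S$ be $S$ computed from the $\tilde V_t$. Since $n^\gamma\le Krk^\gamma$, all summands of $kS$ and $k\tilde S$ are $O_P(k^\gamma)$, uniformly. Hence
$$\sup_x|\tilde S(x)-S(x)|=O_P(\Lambda k^{\gamma-1})=o_P(k^{-1/2}).$$
The last step uses $\gamma\le1/(2+1/L)$ and $k\ge n^\iota$. So (D.2) and (D.4) also hold for $\tilde S$.

*Conclusion.* Put $\hat x=\tilde X_{(k+1)}/r$. We have $\tilde S_0(x)\le1$ if and only if $x\ge\hat x$. Therefore (D.4) gives
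$$\sqrt k(\hat x-1)=\gamma\sqrt k\{S_0(1)-1\}+o_P(1).$$
Furthermore,
$$(\hat\gamma-\gamma,\ \hat\mu-\mu)=\frac{(\tilde S_1(\hat x),\tilde S_2(\hat x))}{\tilde S_0(\hat x)}=(S_1(1),S_2(1))+o_P(k^{-1/2}).$$
The limit law now follows from (D.2).

Finally, consider $k^{-1}\sum_t1\{X_t>r\}V_tV_t'/X_t^2$. Its compensator is $\Gamma+\mu\mu'+o_P(1)$. Its martingale part tends to zero in $L^{1+1/(4L)}$, by (9) and Burkholder's inequality. Moving the threshold to $r\hat x$ changes the sum by $O_P(k^{-1/2})$, by (D.3). Replacing $V_t$ by $\tilde V_t$ changes it by $O_P(\Lambda k^{2\gamma-1})=o_P(1)$. Thus $\hat\Gamma-\Gamma=o_P(1)$. ∎

## E Proof of Theorem 2

(a) We have $v_n=O(\log n)$ and $1\le|\mu(u_n)|\le K$. Theorem 1 gives $\mathcal L(\hat\theta_{n,p})=O_P(k^{-1/2}\log n)$ along every sequence of processes satisfying the assumptions. This implies the uniform statement.

For (b) and (c), we use a single family of densities. Fix $\alpha=3$. Let $g_0(x)\propto\max\{1,|x|/c_0\}^{-\alpha-D}$, with $c_0$ chosen so that (3) holds. Put
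$$h_1(x)=\frac{x_1^3-3x_1x_2^2}{|x|^3},\qquad h_2(x)=\frac{3x_1^2x_2-x_2^3}{|x|^3}.$$
These are the real and imaginary parts of $(x_1+\mathrm ix_2)^3/|x|^3$. For functions $a,b$ of $|x|$ with $a^2+b^2\le1/4$, let
$$g_{a,b}=g_0\,(1+ah_1+bh_2).$$
The perturbation is odd, so $g_{a,b}$ is a density satisfying (3). Since $g_{a,b}\ge g_0/2$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(g_{a,b},g_{\tilde a,\tilde b})\le2\int\{(a-\tilde a)^2+(b-\tilde b)^2\}\,g_0. \tag{E.1}$$

Suppose that $Y_{n+1}$ has conditional density $g_{a,b}$, where $b$ is constant beyond a radius of order $o(n^\gamma)$. The VaR is of order $p^{-\gamma}\ge n^\gamma$, so it exceeds that radius. Both $g_0$ and $h_1$ are even in $x_2$. Hence $\theta_{n,p,2}/|\theta_{n,p}|$ equals $b$, times a factor bounded away from zero and infinity, times
$$\int_{|x|=1}x_2(x_1)_+^{\alpha-1}h_2(x)\,dx .$$
With $W$ standard normal, this integral is a positive multiple of
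$$3EW_+^{\alpha+1}-3EW_+^{\alpha-1}=3(\alpha-1)EW_+^{\alpha-1}>0 .$$
So a forecast whose second component does not have the sign of $b$ incurs a loss $\mathcal L\ge c|b|$.

We also use the Bretagnolle–Huber inequality (Tsybakov, 2009, Theorem 2.2). For any test between two laws, the two error probabilities sum to at least $\exp(-\mathrm{KL})/2$.

(b) *Known root.* Let $\Sigma_t=I$ and $\delta=n^{-1/(2+1/\rho)}$, and define $r$ by $r^{-\alpha\rho}=\delta$. Take the two innovation densities with $a=0$ and $b=\pm\delta1\{|x|>r\}$. The error in (4) vanishes at thresholds above $r$. It is $O(\delta)$ at thresholds between $c_0$ and $r$, and bounded below $c_0$. So Assumption 3 holds with a fixed $L$. By (E.1), the divergence between the two samples is at most $Kn\delta^2r^{-\alpha}=K$. This proves the first lower bound.

*Known innovation law.* Let the innovations have density $g_{1/2,0}$. After rotation by $\phi$, the density is $g_{a,b}$ with $(a,b)=(\cos3\phi,\sin3\phi)/2$.

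Partition $[0,1]^m$ into cubes of side $h$. Take a smooth function with values in $[0,1]$ that is supported inside the unit cube and equals one on $[1/4,3/4]^m$. Place a rescaled copy of it on each cube, with height $\pm\delta$, where $\delta=ch^s$. For small $c$, every choice of signs gives a function $\phi$ in the Hölder ball. Assumptions 1–3 then hold with fixed constants.

With probability $2^{-m}$, the state $S_{n+1}$ falls in the central part of a cube. This state is independent of the rest of the sample. Condition on it, and pair the sign patterns that differ only on its cube. By (E.1), the divergence within each pair is at most $Knh^m\delta^2$, even if $S_1$ is revealed. This is bounded for $h=1/\lceil n^{1/(2s+m)}\rceil$. The two members of a pair have opposite values of $b$, of order $\delta$. Averaging over the sign patterns gives the lower bound $\delta\asymp n^{-1/(2+\kappa)}$.

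If $\phi$ is only required to be continuous, we may instead keep $\delta$ fixed and take $h=1/\lceil n^{1/m}\rceil$. The same argument then rules out uniform consistency.

(c) Use the same functions $\phi$, and let $r^{-\alpha\rho}=\delta$. Give $Y_t$ the conditional density $g_{a,b}$ with
$$(a,b)=\begin{cases}(1/2,\,0),&|x|\le r,\\ \big(\cos3\phi(S_t),\,\sin3\phi(S_t)\big)/2,&|x|>r.\end{cases}$$
The conditional density of $\varepsilon_t=\Sigma_t'Y_t$ equals $g_{1/2,0}$ beyond radius $r$. Inside that radius, it is within a factor $1+O(\delta)$ of $g_{1/2,0}$. Hence it satisfies Assumption 3 with fixed $\alpha$, $\nu$ and $L$.

The divergence within a pair is now at most $Knh^m\delta^2r^{-\alpha}\le Kn\delta^{2+\kappa+1/\rho}$. Choosing $h$ so that $\delta\asymp n^{-1/(2+\kappa+1/\rho)}$ completes the proof. ∎
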